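# Arbitrarily Small Noise Can Make the Iterates of a Finite Difference L-BFGS Method Dense

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the convergence theory of Berahas, Byrd and Nocedal for noisy functions, proved for gradient steps, does not extend to their finite difference L-BFGS method. Suppose that the dimension $n$ and the memory $m$ are at least two, that the gradient at the starting point is below the noise level, and that no stopping test is applied. Then, for every smooth strongly convex objective, arbitrarily small noise can make the iterates dense in $\mathbb R^n$. Every step satisfies the relaxed Armijo condition, though not necessarily the Wolfe condition. We then study variants that store, at each iteration, a pair satisfying two-sided curvature bounds. With a fixed steplength, errors can still be amplified exponentially in $m$. With relaxed backtracking, we prove linear convergence to a neighborhood of the solution, with constants that are independent of $n$ and grow like $m\log m$.

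## 1. Introduction

Berahas, Byrd and Nocedal [2] proposed a finite difference L-BFGS method (FDLM) for minimizing noisy functions. It relaxes the Armijo condition by twice the estimated noise level, and it discards a curvature pair $(s,y)$ when the angle between $s$ and $y$ is too large. For strongly convex objectives they prove linear convergence to a neighborhood of the solution, both for a fixed steplength and for a backtracking line search.

Both theorems take the inverse Hessian approximation $H_k$ to be the identity. The authors remark that the arguments carry over when $\|H_k\|$ and $\|H_k^{-1}\|$ are bounded, and that limited memory updating would provide such bounds [2, Section 4]. We ask how far the theorems can actually be extended to L-BFGS.

Our main result is that with the angle test of [2] they cannot be extended at all, however large a neighborhood is allowed. If $n,m\ge2$, arbitrarily small gradient errors can take the iterates from the minimizer through every ball in $\mathbb R^n$. This holds for every smooth strongly convex objective and every angle threshold, and errors of this kind can be produced by differencing a single noisy function. For steps that satisfy the relaxed Armijo condition, the requirement $n,m\ge2$ is sharp.

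We also examine the remedy of enforcing two-sided curvature bounds at every iteration. The matrices $H_k$ are then bounded, but only by a quantity exponential in $m$, and a fixed steplength method can suffer accordingly. We show that backtracking avoids this growth. For exact gradients, the same argument bounds the complexity of L-BFGS with a Wolfe line search by $O(m\kappa^3\log(1/\varepsilon))$ iterations on strongly convex functions with condition number $\kappa$.

The paper has five sections. After a review of earlier work, Section 2 specifies the method and Section 3 constructs the dense runs. Section 4 analyzes the safeguarded variants, and Section 5 discusses the scope of the results.

### 1.1. Background

It is well recognized that noise can corrupt quasi-Newton updates. Xie, Byrd and Nocedal [16] lengthen the interval over which gradients are differenced, and Shi, Xie, Byrd and Nocedal [15] extend this technique to L-BFGS. Irwin and Haber [9] penalize the secant condition instead. Berahas, Cao and Scheinberg [3] develop the theory of the relaxed line search further. These works prove convergence for other iterations, and do not decide whether the safeguards of [2] suffice.

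The counterexamples to BFGS of Dai [6], Mascarenhas [12] and Diao [7] use specially constructed nonconvex functions. The failures of L-BFGS studied by Asl and Overton [1] are caused by nonsmoothness. Our objective may be $\frac12\|x\|^2$. The construction borrows the idea, familiar from Chow's theorem in control theory [5], of reaching a forbidden direction by alternating permitted ones.

Analyses of L-BFGS, beginning with Liu and Nocedal [11] and including [15], rely on uniform eigenvalue bounds. These can be made independent of $n$ [8], but are exponential in $m$. For full BFGS, the trace and determinant arguments of Powell [14] and Byrd and Nocedal [4] control the search directions on average; see [10] for explicit rates. We follow that approach and add an estimate for the effect of deleting the oldest pair. We are not aware of an earlier bound for standard L-BFGS that is polynomial in both $m$ and $\kappa$.

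## 2. The Finite Difference L-BFGS Iteration

We minimize $\phi:\mathbb R^n\to\mathbb R$ using values $f(x)=\phi(x)+\epsilon(x)$ and approximate gradients $g(x)=\nabla\phi(x)+e(x)$. In FDLM, $g=\nabla_hf$ is the forward or central difference gradient with interval $h$. The assumptions of [2] are as follows.

**A.1 (Strong convexity).** $\phi\in C^2$ and $0\prec\mu I\preceq\nabla^2\phi(x)\preceq LI$ for all $x$. We denote the minimizer by $x^\star$ and write $\Delta_k=\phi(x_k)-\phi(x^\star)$.

**A.2 (Gradient errors).** $\|e(x)\|\le\bar\epsilon_g$ for all $x$.

**A.3 (Function errors).** $|\epsilon(x)|\le\bar\epsilon_f$ for all $x$.

### 2.1. Hessian Approximation

For a pair with $s^Ty>0$, the BFGS update is
$$
\mathcal U_{s,y}(X)=V^TXV+\frac{ss^T}{s^Ty},\qquad V=I-\frac{ys^T}{s^Ty}. \tag{2.1}
$$
It preserves positive definiteness. With $B=X^{-1}$, it satisfies [13, Chapter 6]
$$
\mathcal U_{s,y}(X)^{-1}=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty},\qquad
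\det\mathcal U_{s,y}(X)=\frac{s^TBs}{s^Ty}\det X. \tag{2.2}
$$

A *memory* $\mathcal M$ is a list of at most $m$ such pairs. Appending a pair to a full memory deletes the oldest one. The matrix $H(\mathcal M)$ results from applying the updates, oldest first, to $\gamma I$, where $\gamma=s^Ty/y^Ty$ is computed from the newest stored pair. We set $H(\emptyset)=I$.

Multiplying a pair by a nonzero scalar has no effect, so we identify pairs that differ in this way. Multiplying every $s$ in a nonempty memory by $\Gamma>0$ gives a memory $\Gamma\mathcal M$ with $H(\Gamma\mathcal M)=\Gamma H(\mathcal M)$.

A pair is *aligned* if $s=\gamma y$ with $\gamma>0$. Writing $P_s$ for the orthogonal projector onto $s^\perp$, we then have
$$
\mathcal U_{s,y}(X)=P_sXP_s+\gamma(I-P_s). \tag{2.3}
$$

**Algorithm 2.1.** Given $x_0$, $\zeta\in(0,1)$ and an empty memory, repeat:

1. Set $g_k=g(x_k)$, $H_k=H(\mathcal M)$ and $d_k=-H_kg_k$.
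2. Choose $\alpha_k>0$ and set $x_{k+1}=x_k+\alpha_kd_k$.
3. Form $s=x_{k+1}-x_k$ and $y=g(x_{k+1})-g_k$. Append this pair if $y\ne0$ and
$$
s^Ty\ge\zeta\|s\|\|y\|. \tag{2.4}
$$

We consider runs with $g_k\neq0$, in exact arithmetic and without a stopping test.

### 2.2. Line Search

For $c_1\in(0,1)$ and $\epsilon_A>0$, the relaxed Armijo condition is
$$
f(x_k+\alpha d_k)\le f(x_k)+c_1\alpha g_k^Td_k+2\epsilon_A. \tag{2.5}
$$
Three steplength rules occur in [2].

- **R1.** The steplength is constant.
- **R2.** The steplength is the first of $1,\tau,\tau^2,\dots$ that satisfies (2.5), where $\tau\in(0,1)$.
- **R3.** The FDLM line search makes at most $a_{\max}\ge2$ trials to satisfy the Armijo and Wolfe conditions, using (2.5) after the first trial. If it does not succeed, it accepts a trial satisfying (2.5) alone. If there is none, it fails and calls a recovery procedure.

Until R3 fails, the main loop of FDLM is Algorithm 2.1 with $g=\nabla_hf$ and fixed $h$ and $\epsilon_A$. The trial steplengths are not specified in [2]. We assume that they are generated deterministically within a fixed compact interval of positive numbers, as happens with bisection and doubling.

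More generally, a *bounded rule* is any deterministic procedure that tries finitely many steplengths in a fixed interval $[\alpha_{\min},\alpha_{\max}]\subset(0,\infty)$ and returns one of them. It may inspect $f$ and $g$ at the trial points. We count $x_0$ as a trial point.

## 3. Instability in the Presence of Noise

To treat gradient errors and finite differences together, we let $p(x)$ denote the gradient approximation in the absence of noise, and $E$ the set of permitted errors. The *stencil* at $z$ consists of $z$ and the points $z\pm he_i$, where the $e_i$ are the coordinate vectors.

**Theorem 3.1.** *Let $n,m\ge2$, $\zeta,c_1\in(0,1)$ and $\epsilon_A,h>0$. Let $\phi$ and $p:\mathbb R^n\to\mathbb R^n$ be continuous, let $E$ be a bounded open convex neighborhood of $0$, and suppose that $0\in p(x_0)+E$. For every bounded rule there is a function $g$, with $g(x)\in p(x)+E$ for all $x$, such that Algorithm 2.1 with $f=\phi$ has the following properties.*

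1. *The iterates are dense in $\mathbb R^n$.*
2. *Every trial step satisfies (2.5) strictly.*
3. *No $g_k$ vanishes, and equality never occurs in (2.4).*
4. *The stencils at distinct trial points are disjoint.*

The idea is to keep $H_k$ close to a small multiple of the projector onto the hyperplane orthogonal to the reported gradient. The iterates then move almost within that hyperplane. The noise allows us to tilt it slightly, and motions within two different hyperplanes combine to give any direction, including uphill. The difficulty is that $H_k$ can be changed only through pairs that the iteration itself generates.

Throughout the proof we write
$$
U(x)=(p(x)+E)\setminus\{0\},\qquad Z=\{x:0\in p(x)+E\}.
$$
The sets $Z$ and $\{(x,g):g\in U(x)\}$ are open. Since $n\ge2$, each $U(x)$ is connected.

### 3.1. A Game Against the Line Search

A *state* is a triple $S=(x,g,\mathcal M)$ with $g\in U(x)$ whose direction $d=-H(\mathcal M)g$ satisfies
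$$
\alpha_{\max}\|d\|<h/2,\qquad
\phi(x+\alpha d)<\phi(x)+c_1\alpha g^Td+2\epsilon_A \tag{3.1}
$$
for all $\alpha\in[\alpha_{\min},\alpha_{\max}]$. These are open conditions. For $x$ in a bounded set, they hold whenever $\|d\|$ is small enough.

In one move, an opponent chooses $\alpha$ in this interval and we reply with a gradient $g^+$ at $x+\alpha d$. Algorithm 2.1 then determines a new triple. The reply is *legal* if that triple is a state and equality does not occur in (2.4). We call the reply *silent* if the pair is discarded.

For a set $T$ of states, let $W(T)$ be the set of states from which we can force the play into $T$ in finitely many legal moves.

**Lemma 3.2.** *If $T$ is open, then $W(T)$ is open. From $W(T)$ there is a winning strategy that allows, at each move, any reply from a nonempty open set.*

*Proof.* Set $W_0=T$. Let $W_{j+1}$ consist of $W_j$ and the states at which every $\alpha$ admits a legal reply leading into $W_j$.

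The legal triples $(S,\alpha,g^+)$ form an open set, on which the next state is a continuous function. Hence, if $W_j$ is open, so is the set of $(S,\alpha)$ admitting a reply into $W_j$. Compactness of the steplength interval shows that $W_{j+1}$ is open.

Compactness also shows that if every $\alpha$ admits a reply into $\bigcup_jW_j$, then a single $j$ serves for all $\alpha$. From a state outside this union, the opponent can therefore prevent us from ever entering it. Thus $W(T)=\bigcup_jW_j$, and the strategy is to choose any reply that lowers the index $j$. ∎

The next lemma lets us change the reported gradient without changing the memory.

**Lemma 3.3.** *Fix $H\succ0$, a point $z$, a compact set $C\subset U(z)$ and $g'\in U(z)$. There are an integer $N$ and a compact set $C'\subset U(z)$ such that each $g\in C$ is joined to $g'$ by a sequence $g=g^0,\dots,g^j=g'$ in $C'$, with $j\le N$, for which all pairs $(-Hg^i,\,g^{i+1}-g^i)$ violate (2.4).*

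*Proof.* Enlarge $C$ to a compact connected subset of $U(z)$ containing $g'$. Choose $\theta>0$ so small that the closed $\theta$-neighborhood $C'$ of $C$ lies in $U(z)$ and $\theta\|H\|\le\frac\zeta4\|Hg\|$ on $C'$. Any two points of $C$ are joined by a chain in $C$ with a uniformly bounded number of gaps, each at most $\zeta\theta/4$.

To cross a gap from $g$ to $\tilde g$, take a unit vector $w\perp Hg$ and pass through $g+\theta w$. The first pair is orthogonal. For the second, $s=-H(g+\theta w)$ and $y=\tilde g-g-\theta w$. Since $|s^Tw|=\theta w^THw\le\frac\zeta4\|s\|$, we obtain $s^Ty\le\frac12\zeta\theta\|s\|$. On the other hand, $\|y\|\ge\frac34\theta$. ∎

### 3.2. Planning the Route

We first describe an idealized run. A *plan* is a finite sequence of positions $(z,\mathcal M)$, each obtained from its predecessor by one of two operations.

- **Slide.** Replace $z$ by $z-tH(\mathcal M)g$, where $t>0$ and $g$ belongs to $U(\cdot)$ along the whole segment traversed.
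- **Store.** Choose $g\in U(z)$ and append an aligned pair $(s,y)$ such that $s=-H(\mathcal M)g$ and $g+\alpha y\in U(z)$ for all $\alpha\in[\alpha_{\min},\alpha_{\max}]$.

**Lemma 3.4.** *For every $z_0\in Z$ and every open ball $\mathcal B$, there is a plan that starts at $z_0$ with a memory of $m$ aligned pairs, has a position in $\mathcal B$, and ends in $Z$.*

*Proof.* **Step 1: a polygon.** Call a segment, possibly of length zero, *level* if some vector orthogonal to it belongs to $U(z)$ for every $z$ on it.

Given $x$, choose linearly independent $a,a'\in U(x)$. Both remain in $U(z)$ for $z$ near $x$, and $a^\perp+a'^\perp=\mathbb R^n$. Every point sufficiently near $x$ is therefore joined to $x$ by two level segments. Since $\mathbb R^n$ is connected, any two points are joined by finitely many level segments.

Choose such a polygon $z_0,z_1,\dots,z_J=z_0$ with a vertex in $\mathcal B$. Let $b_j=z_j-z_{j-1}$, and let $a_j\perp b_j$ be the vector associated with edge $j$. Each $U(z_j)$ is path connected and omits $0$. By inserting edges of length zero, we may thus assume that $a_j^Ta_{j+1}>0$.

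Fix $\beta>0$ so small that, for each $j$, all vectors within $(2+2\alpha_{\max}+\|b_j\|)\beta$ of $a_j$ belong to $U(z)$ whenever $z$ is within $\beta$ of edge $j$. The plan will depend on a parameter $\nu\downarrow0$. Constants in $O(\nu)$ may depend on the polygon, $\beta$ and $m$.

Call a memory of $m$ aligned pairs *adapted* to a unit vector $v$ if

- its newest $m-1$ pairs have $s=y$,
- the unit vector $u$ along its newest pair satisfies $u^Tv=O(\nu)$, and
- its matrix is $H=P_v+O(\nu)$.

For $v=a_1/\|a_1\|$, start with the pair $(\nu v,v)$ followed by $m-1$ copies of $(u,u)$, where $u\perp v$. By (2.3), $H=P_v+\nu vv^T$, so this memory is adapted to $v$.

**Step 2: traversing an edge.** Suppose that $b_j\ne0$ and the memory is adapted to $a_j/\|a_j\|$. Slide with $g=a_j-\beta b_j$ and $t=1/\beta$. The displacement is $b_j+O(\nu)$.

**Step 3: turning at a vertex.** Write $a=a_j$ and $a'=a_{j+1}$, and let $v,v'$ be their unit directions, so that $v^Tv'>0$. We use $m$ stores to convert a memory adapted to $v$ into one adapted to $v'$.

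Take $g=tH^{-1}v'$, with $t>0$ chosen so that $\|g\|=\|a\|$. Then
$$
t\,v^Tv'=v^THg=O(\nu),\qquad P_vg=Hg+O(\nu)=tv'+O(\nu).
$$
Hence $t=O(\nu)$ and $g=\pm a+O(\nu)$. Since $g^Tv'>0$, the sign is positive. Store the pair $(-tv',-\beta v')$, whose ratio is $\gamma=t/\beta=O(\nu)$.

The memory now consists of $m-1$ pairs with $s=y$, the last of them along $u$, followed by this new pair. By (2.3), its matrix satisfies
$$
(P_{v'}u)(P_{v'}u)^T\preceq H\preceq I,\qquad Hv'=\gamma v'.
$$
We have $|u^Tv'|\le\|P_vv'\|+O(\nu)$ and $\|P_vv'\|<1$, so $\|P_{v'}u\|$ is bounded away from zero. With $w=P_{v'}u/\|P_{v'}u\|$, it follows that
$$
H\preceq I,\qquad Hv'=O(\nu),\qquad w^THw\ge c \tag{3.2}
$$
for some $c\in(0,\frac12]$ independent of $\nu$.

Now perform $m-1$ stores, each with $g=a'+\beta w$ and $s=y=-Hg$ for the current matrix $H$. Whenever (3.2) holds and $\nu$ is small,
$$
c\beta/2\le\|s\|\le2\beta,\qquad s^Tv'=O(\nu). \tag{3.3}
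$$

To see that (3.2) persists, suppose that $i$ of these stores have been made, with vectors $s^1,\dots,s^i$ and $1\le i\le m-1$. The initial matrix is now $I$, and the pairs preceding $(-tv',-\beta v')$ leave it unchanged. That pair is still in memory. Thus (2.3) gives
$$
H=I-(1-\gamma)qq^T,\qquad q=P_{s^i}\cdots P_{s^1}v'=v'+O(\nu),
$$
where the last estimate uses (3.3). So $H=P_{v'}+O(\nu)$, which implies (3.2). After the last store the memory is adapted to $v'$.

There are finitely many edges and turns, so the plan stays within $O(\nu)$ of the polygon. For small $\nu$, the choice of $\beta$ makes every operation admissible. The plan then has a position in $\mathcal B$ and ends in $Z$. ∎

### 3.3. Carrying Out the Plan

Let $\mathcal O$ be the set of states for which $x+\alpha d\in Z$ for all $\alpha\in[\alpha_{\min},\alpha_{\max}]$. For an open ball $\mathcal B$, define
$$
T_{\mathcal B}=\{(x,g,\mathcal M)\in W(\mathcal O):x\in\mathcal B\}.
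$$
The set $\mathcal O$ is open, and so is $T_{\mathcal B}$ by Lemma 3.2.

**Lemma 3.5.** *We have $\mathcal O\subset W(T_{\mathcal B})$. Moreover, $(x_0,g_0,\emptyset)\in W(T_{\mathcal B})$ for some $g_0$.*

*Proof.* In both cases we are about to report a gradient at a point $z_0\in Z$. This point is either $x_0$ or the opponent's choice from a state in $\mathcal O$. Take a plan from Lemma 3.4, with initial memory $\mathcal M_0$. Fix a small $a\ne0$ with $\pm a\in U(z_0)$.

**Step 1: execution.** We claim that, for sufficiently small $\Gamma>0$,
$$
(z_0,\pm a,\Gamma\mathcal M_0)\in W(T_{\mathcal B}). \tag{3.4}
$$
For each position $(z,\mathcal M)$ of the plan, we force a state $(z+O(\Gamma),g,\Gamma\mathcal M)$, with $g$ in a compact subset of $U(z)$ independent of $\Gamma$.

Suppose that the next operation uses the vector $g'$. By Lemma 3.3, a bounded number of silent replies changes the gradient to $g'$. They move the iterate by $O(\Gamma)$.

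If the operation stores $(s,y)$, the next step is $\alpha\Gamma s$. We reply with $g'+\alpha y$. The resulting pair $\alpha(\Gamma s,y)$ passes (2.4) strictly and produces the required memory.

If the operation is a slide, we reply with $\lambda_1g',\lambda_2g',\dots$, where $1<\lambda_1<\lambda_2<\dots<\bar\lambda$. Here $\bar\lambda$ is fixed so that $\lambda g'\in U(\cdot)$ along the planned segment for all $\lambda\in[1,\bar\lambda]$. These replies are silent because $s^Ty<0$. The steps have the planned direction, and their lengths lie between two positive multiples of $\Gamma$. We stop when the planned distance is first exceeded.

Throughout, the iterates remain within $O(\Gamma)$ of the planned route and $\|d\|=O(\Gamma)$. Hence all replies are legal for small $\Gamma$. The play visits $\mathcal B$ and then reaches $\mathcal O$, which proves (3.4).

**Step 2: loading the memory.** Fix such a $\Gamma$, and let $(s_j,y_j)$, $j=1,\dots,m$, be the pairs of $\Gamma\mathcal M_0$. Since $W(T_{\mathcal B})$ is open, it suffices to come close enough to one of the states in (3.4).

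If the current gradient is $g$ and $\|b\|>(1+1/\zeta)\|g\|$, then one of the replies $\pm b$ is silent. Indeed, choose the sign so that $\pm d^Tb\le0$. Then $y=\pm b-g$ satisfies
$$
d^Ty\le\|d\|\|g\|<\zeta\|d\|\|y\|. \tag{3.5}
$$

Let $t>0$ be small. At $z_0$, report a vector with norm between $t^{m+1}$ and $2t^{m+1}$, avoiding equality in (2.4). This may store a pair. If so, its $s$ is fixed, its $y$ is close to a fixed nonzero vector, and (2.4) holds. The pair therefore lies in a compact set independent of $t$.

For $j=1,\dots,m$, make two replies.

1. Reply with $g=\pm t^{m+1-j}H^{-1}s_j$, where $H$ is the current matrix. Choose the sign as in (3.5).
2. The next step is $\lambda s_j$, with $|\lambda|=\alpha t^{m+1-j}$. Reply with $g+\lambda y_j$, or with $g+(1+t)\lambda y_j$ if the former vector is zero.

Finally, reply with $\pm a$, again choosing the sign as in (3.5).

All memories listed in this procedure lie in a compact set, so their matrices and inverses are bounded independently of $t$. The gradient preceding stage $j$ is $O(t^{m+2-j})$. For small $t$, (3.5) therefore shows that the first reply of each stage and the final reply are silent. The second reply of stage $j$ stores $(s_j,y_j)$ or $(s_j,(1+t)y_j)$.

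All gradients before the final one, and all steps taken, are $O(t)$. Since $z_0\in Z$, the replies are legal for small $t$. As $t\to0$, the final state approaches one of the states in (3.4), uniformly in the opponent's choices. ∎

*Proof of Theorem 3.1.* Enumerate the balls $\mathcal B_1,\mathcal B_2,\dots$ with rational centers and radii. By Lemma 3.5 we can force the play successively into $T_{\mathcal B_1},\mathcal O,T_{\mathcal B_2},\mathcal O,\dots$. At each trial point we reply as though that point had been accepted. If a trial is repeated within a search, we repeat the reply. This gives properties 1–3. It remains to obtain property 4 and to ensure that the replies define a function of $x$.

By Lemma 3.2, each reply may be chosen from an open set, and the same holds for $g_0$. We claim that this freedom lets the next direction avoid any finite collection of lines through the origin.

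Shrink the open set so that the outcome of (2.4) is constant on it. The next direction $d^+$ is then a rational function of $g^+$. Its formula is defined on all of $\mathbb R^n$ if no pair is stored, and on the half-space $s^Tg^+>s^Tg$ otherwise. Either domain contains a neighborhood of $0$. Given $b\ne0$, take a small nonzero $g^+\perp b$. Positive definiteness gives $(g^+)^Td^+<0$, so $d^+\notin\mathbb Rb$. Thus the condition $d^+\in\mathbb Rb$ defines a proper algebraic subset, which is nowhere dense. This proves the claim.

Let $\Omega$ be the set of differences of points in the stencil at $0$. Its nonzero elements have norm at least $h$. When replying at $z$, let $X$ contain all trial points so far, including $z$. Choose the reply so that the line $z+\mathbb Rd^+$ meets $X+\Omega$ only at $z$.

Suppose that $z$ is accepted and $z''$ is a trial point of the next search. Then $z''\notin X+\Omega$. If $z'$ was tried after $z$ in the search that produced $z$, then $z''\ne z'$, because the two search lines are different. Also $\|z''-z'\|<h$ by (3.1), so $z''-z'\notin\Omega$. Distinct trial points in a single search are likewise less than $h$ apart.

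Hence no point receives two different replies, and property 4 holds. Set $g=p$ at all remaining points. ∎

### 3.4. Consequences for Strongly Convex Functions

**Corollary 3.6.** *Suppose that A.1 holds and $n,m\ge2$. Let $\zeta,c_1\in(0,1)$ and $\epsilon_A>0$ be arbitrary.*

**(a)** *Let $x_0=x^\star$ and $f=\phi$, and use R1 or R2. For every $\bar\epsilon_g>0$, some error function satisfying A.2 makes the iterates dense in $\mathbb R^n$.*

**(b)** *Let $\bar\epsilon_f,h>0$ and $g=\nabla_hf$, and suppose that*
$$
\|\nabla_h\phi(x_0)\|_\infty<\bar\epsilon_f/h. \tag{3.6}
$$
*Such points $x_0$ always exist, and $x^\star$ is one if $h^2<2\bar\epsilon_f/L$. For each of R1–R3, some noise function satisfying A.3 makes the iterates dense. With R3, the recovery procedure is never called.*

**(c)** *In the setting of (b), use R1 or R2, and let the evaluation errors be independent and uniform on $[-\bar\epsilon_f,\bar\epsilon_f]$. Then every open ball is visited with positive probability.*

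*Proof.* For R2, apply Theorem 3.1 with unit steplengths. By property 2, backtracking always accepts them. For R3, form a bounded rule by returning the last trial in case of failure. By property 2, this case never occurs.

For (a), take $p=\nabla\phi$ and $E=\{e:\|e\|<\bar\epsilon_g\}$.

For (b), take $p=\nabla_h\phi$ and $E=\{e:\|e\|_\infty<\bar\epsilon_f/h\}$. At each trial point $z$, set
$$
\epsilon(z)=0,\qquad \epsilon(z\pm he_i)=\pm h\,[g(z)-p(z)]_i,
$$
and set $\epsilon=0$ elsewhere. Property 4 makes this definition consistent. It gives $f(z)=\phi(z)$ and $\nabla_hf(z)=g(z)$.

By A.1, $\|\nabla_h\phi-\nabla\phi\|_\infty\le Lh/2$, which proves the assertion about $x^\star$. The continuous map $x\mapsto(\nabla\phi)^{-1}(\nabla\phi(x)-\nabla_h\phi(x))$ has bounded range. By Brouwer's theorem it has a fixed point, and there $\nabla_h\phi=0$.

For (c), follow the run from (b) until it enters the ball. Only finitely many evaluations occur, and every test is decided strictly. The run therefore enters the ball for an open set of evaluation errors, and this set has positive probability. ∎

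The forward difference interval in [2] is $h=8^{1/4}(\epsilon_f/\nu_2)^{1/2}$. With the exact standard deviation $\epsilon_f=\bar\epsilon_f/\sqrt3$ of uniform noise and the curvature estimate $\nu_2=L$, it satisfies $h^2<2\bar\epsilon_f/L$. Accurate noise estimation therefore does not prevent escape from $x^\star$.

The next result shows that the restrictions on $n$ and $m$ are necessary.

**Proposition 3.7.** *Suppose that A.1–A.3 hold, that $m=1$ or $n=1$, and that every step of Algorithm 2.1 satisfies (2.5). With $\delta=2(\epsilon_A+\bar\epsilon_f)$, we have for all $k$*
$$
\Delta_k\le\max\Big\{\Delta_0,\ \delta+\frac{(3\bar\epsilon_g+\sqrt{L\delta/c_1})^2}{2\mu\zeta^2}\Big\}.
$$

*Proof.* Put $\sigma=-g_k^Td_k/\|d_k\|$. We first show that $\sigma\ge\zeta\|g_k\|$. This is clear if $n=1$ or the memory is empty. For a single pair with unit directions $\hat s,\hat y$, (2.2) gives
$$
\|\gamma H_k^{-1}-I\|=\|\hat y\hat y^T-\hat s\hat s^T\|\le\sqrt{1-\zeta^2}.
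$$
Thus the angle between $d_k$ and $H_k^{-1}d_k=-g_k$ has cosine at least $\zeta$.

With $t=\alpha_k\|d_k\|$, condition (2.5) and smoothness give
$$
\Delta_{k+1}-\Delta_k\le\min\{\delta-c_1t\sigma,\ -t(\sigma-\bar\epsilon_g)+Lt^2/2\}. \tag{3.7}
$$
An increase is therefore at most $\delta$, and it requires $\sigma\le2\bar\epsilon_g$ or $\sigma^2<L\delta/c_1$. In either case, $\|\nabla\phi(x_k)\|\le(3\bar\epsilon_g+\sqrt{L\delta/c_1})/\zeta$. The result follows by induction from $2\mu\Delta_k\le\|\nabla\phi(x_k)\|^2$. ∎

## 4. Convergence Analysis with Curvature Bounds

The angle test places no restriction on $\|y\|/\|s\|$, and Section 3 exploits this. We now replace step 3 of Algorithm 2.1 by any procedure with the following property.

**A.4 (Curvature bounds).** At every iteration a pair $(s_k,y_k)$ is stored, where $s_k$ is a positive multiple of $d_k$ and
$$
s_k^Ty_k\ge\hat\mu\|s_k\|^2,\qquad \|y_k\|^2\le\hat L\,s_k^Ty_k. \tag{4.1}
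$$
Here $0<\hat\mu\le\mu\le L\le\hat L$. We write $K=\hat L/\hat\mu$ and take $H_0=\gamma_0I$ with $\gamma_0\in[1/\hat L,1/\hat\mu]$.

The lengthening procedure of [16] is an example. Fix $c>2$, let $l=c\bar\epsilon_g/\mu$, and set
$$
s_k=\max\{\alpha_k,\,l/\|d_k\|\}\,d_k,\qquad y_k=g(x_k+s_k)-g_k. \tag{4.2}
$$
Under A.1–A.2, $y_k$ is the product of $s_k$ with an average Hessian plus a symmetric matrix of norm at most $2\mu/c$. Hence (4.1) holds with $\hat\mu=\mu-2\mu/c$ and $\hat L=L+2\mu/c$.

### 4.1. Fixed Steplength Analysis

**Theorem 4.1.** *Let $n\ge2$ and $m\geq1$.*

**(a)** *For every $K>1$, some memory satisfying (4.1) has $\|H\|\ge K^m/\hat L$.*

**(b)** *Let $\phi(x)=\frac12\|x\|^2$, $x_0=0$ and $\bar\epsilon_g>0$. Use (4.2) and a constant steplength $\alpha$. Some error function satisfying A.2 gives*
$$
\|x_{m+1}\|\ge\tfrac12\alpha\bar\epsilon_g(1-c^{-2})^{-m}.
$$

*Proof.* In a coordinate plane, let $b_j=(\cos j\vartheta,\sin j\vartheta)$, and let $b_j'$ be its rotation through a right angle. The pairs $(b_j,\cos\vartheta\,b_{j+1})$, $0\le j<m$, satisfy (4.1) with $\hat L=1$ and $\hat\mu=\cos^2\vartheta$. They have $\gamma=1$, and their matrices $V_j$ in (2.1) satisfy
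$$
V_j^Tb_j'=b_j'-\tan\vartheta\,b_j=b_{j+1}'/\cos\vartheta.
$$
Since $H\succeq AA^T$ for $A=V_{m-1}^T\cdots V_0^T$, we obtain $\|H\|\ge(\cos\vartheta)^{-2m}$. Rescaling proves (a).

For (b), let $\sin\vartheta=1/c$. For $j<m$ and small $t_j>0$, prescribe
$$
g(x_j)=-t_jH_j^{-1}b_j,\qquad g(x_j+lb_j)=x_j+l\cos\vartheta\,b_{j+1}.
$$
The error at the second point has norm $l\sin\vartheta=\bar\epsilon_g$. By induction, as the $t_j$ tend to zero, so do $x_0,\dots,x_m$ and the errors at $x_0,\dots,x_{m-1}$. The stored pairs converge to $l$ times those in (a). Excluding finitely many values of each $t_j$ keeps the evaluation points distinct.

Finally, set $g(x_m)=x_m+\bar\epsilon_gw$, where $w$ is a leading unit eigenvector of $H_m$. Then $\|x_{m+1}\|\ge\alpha\bar\epsilon_g(\cos\vartheta)^{-2m}-o(1)$. ∎

Thus, for this method, a bound on all iterates that is polynomial in $m$ requires an exponentially small steplength. Part (a) also shows that uniform eigenvalue bounds derived from (4.1) cannot avoid exponential constants.

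### 4.2. Line Search Analysis

Although individual matrices can be very poor, good search directions occur regularly. Let $\theta_k$ be the angle between $d_k$ and $-g_k$, and define
$$
\omega=\frac1{4(m+1)K^2},\qquad \Lambda=\log_2\big(4(m+1)K\big).
$$
Call iteration $k$ *good* if $\cos^2\theta_k\ge\omega$.

**Lemma 4.2.** *Suppose that A.4 holds. Then $H_k^{-1}\preceq(m+1)\hat LI$ and*
$$
\prod_{j=0}^{k-1}\cos^2\theta_j\ge(2\omega)^k. \tag{4.3}
$$
*Among any $T$ consecutive iterations, at least $T/\Lambda-m$ are good. Among the first $T$, at least $T/\Lambda$ are good.*

*Proof.* By rescaling, assume that $\hat L=1$. Let $G_{i,k}$ be obtained from $I$ by applying the updates with pairs $i,\dots,k-1$. We first show that deleting the oldest pair has a bounded effect on the determinant:
$$
\tfrac12\le\frac{\det G_{i,k}}{\det G_{i+1,k}}\le2K\qquad(i<k). \tag{4.4}
$$

Let $X=G_{i,i+1}$. By (2.2) and (4.1), $X^{-1}\preceq2I$ and $\det X\le K$. Moreover, $X^{-1}-I$ is a difference of two positive semidefinite matrices of rank one. So $X$ has at most one eigenvalue below $1$ and at most one above $1$. It follows that
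$$
I-\tfrac12ww^T\preceq X\preceq I+(2K-1)\tilde w\tilde w^T \tag{4.5}
$$
for some unit vectors $w,\tilde w$.

The remaining updates compose to a monotone map $\mathcal W(Y)=A^TYA+C$ with $C\succeq0$. Suppose that $0\prec Y\preceq Y'\preceq\lambda Y$ and that $Y'-Y$ has rank at most one. The same relations then hold for their images. Consequently, $\det\mathcal W(Y')\le\lambda\det\mathcal W(Y)$. Comparing each outer matrix in (4.5) with $I$ proves (4.4).

Now set
$$
G_k=G_{\max\{0,k-m\},k},\qquad q_k=\frac{s_k^TG_k^{-1}s_k}{s_k^Ty_k}.
$$
Repeated use of (4.4) gives $2^{-\min\{k,m\}}\le\det G_k\le(2K)^m$. By (2.2), $\det G_{k+1}=q_k\det G_k$ for $k<m$. By (2.2) and (4.4), $\det G_{k+1}\le2q_k\det G_k$ for $k\ge m$. Therefore
$$
\prod_{j=0}^{k-1}2q_j\ge1,\qquad \prod_{j=i}^{k-1}2q_j\ge(4K)^{-m}. \tag{4.6}
$$

By A.4, the scaling factor in $H_k$ lies in $[1,K]$, so $G_k\preceq H_k\preceq KG_k$. Formula (2.2) gives $H_k^{-1}\preceq G_k^{-1}\preceq(m+1)I$, and hence $q_k\le(m+1)K$. With $B=H_k^{-1}$,
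$$
\cos^2\theta_k=\frac{(s_k^TBs_k)^2}{\|s_k\|^2\|Bs_k\|^2}
\ge\frac{s_k^TBs_k}{(m+1)\|s_k\|^2}\ge\frac{q_k}{(m+1)K^2}=4\omega q_k.
$$
Together with (4.6), this proves (4.3).

An iteration that is not good has $4q_j<1$. If $T$ consecutive iterations include $T'$ good ones, then
$$
2^T(4K)^{-m}\le\prod_j4q_j\le2^{\Lambda T'}.
$$
For the first $T$ iterations, the factor $(4K)^{-m}$ can be omitted. Taking logarithms completes the proof. ∎

**Theorem 4.3.** *Suppose that A.1–A.4 hold, and use R2 with $c_1\le\frac12$ and $\epsilon_A>\bar\epsilon_f$. Then, for all $k$,*
$$
\Delta_k\le e^{-k/N}\Delta_0+2N\eta,
$$
*where*
$$
N=\frac{8(m+1)K^3\log_2\big(4(m+1)K\big)}{c_1\tau},\qquad
\eta=\frac{5\bar\epsilon_g^2}{\hat L}+2(\epsilon_A+\bar\epsilon_f).
$$

*Proof.* Backtracking terminates because $\epsilon_A>\bar\epsilon_f$. Define $\sigma$, $t$ and $\delta$ as in Proposition 3.7 and its proof. By (3.7), every iteration satisfies
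$$
\Delta_{k+1}\le\Delta_k-c_1t\sigma+\delta\le\Delta_k+\eta. \tag{4.7}
$$
Consider a good iteration, so that $\sigma^2\ge\omega\|g_k\|^2$.

**Case 1: $\sigma\ge4\bar\epsilon_g$.** By smoothness, every trial step of length at most $\sigma/(2L)$ satisfies (2.5). Either $t\ge\tau\sigma/(2L)$, or $\alpha_k=1$ and
$$
t\sigma=g_k^TH_kg_k\ge\frac{\|g_k\|^2}{(m+1)\hat L}.
$$
In both situations, $t\sigma\ge\tau\omega\|g_k\|^2/(2\hat L)$.

**Case 2: $\sigma<4\bar\epsilon_g$.** Here $\omega\|g_k\|^2<16\bar\epsilon_g^2$.

In either case, (4.7) yields
$$
\Delta_{k+1}\le\Delta_k-\frac{c_1\tau}{2\hat L}\big(\omega\|g_k\|^2-16\bar\epsilon_g^2\big)+\delta.
$$
Since $\|g_k\|^2\ge\frac12\|\nabla\phi(x_k)\|^2-\bar\epsilon_g^2\ge\mu\Delta_k-\bar\epsilon_g^2$, a good iteration satisfies
$$
\Delta_{k+1}\le(1-r)\Delta_k+\eta,\qquad r=\frac{c_1\tau\omega}{2K}=\frac\Lambda N. \tag{4.8}
$$
Unroll (4.7) and (4.8), counting good iterations with Lemma 4.2. This gives
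$$
\Delta_k\le e^{-k/N}\Delta_0+\eta\,e^{rm}\sum_{T\ge0}e^{-T/N}.
$$
As $rm\le1/16$, the last term is at most $\eta\,e^{1/16}(N+1)\le2N\eta$. ∎

Lemma 4.2 also applies without noise. Under A.1, ordinary L-BFGS started with $\gamma_0\in[1/L,1/\mu]$ satisfies A.4 with $K=\kappa=L/\mu$. A Wolfe step with constants $0<c_1<c_2<1$ decreases $\phi$ by at least $c_1(1-c_2)\cos^2\theta_k\|\nabla\phi(x_k)\|^2/L$ [13, proof of Theorem 3.2]. By (4.3) and the arithmetic–geometric mean inequality,
$$
\Delta_k\le\exp\Big(-\frac{c_1(1-c_2)\,k}{(m+1)\kappa^3}\Big)\Delta_0.
$$

## 5. Final Remarks

For $n,m\ge2$, the angle test and the relaxed Armijo condition do not confine L-BFGS to any neighborhood of the solution of a strongly convex problem. Enforcing curvature bounds at every iteration restores convergence under backtracking, with nearly linear dependence on the memory. The line search matters here, since a fixed steplength can amplify errors exponentially.

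The dense runs are worst-case constructions. They use extremely small and ill-conditioned matrices, and we give no lower estimate for the probability in Corollary 3.6(c). They conflict neither with the theorems of [2] for $H_k=I$ nor with its experiments, and a stopping test may end a run before it escapes.

Our steps need not satisfy the Wolfe condition, and we have not determined whether insisting on it at every iteration would prevent escape. We also do not know whether the powers of $m$ and $K$ in Theorem 4.3 can be reduced.
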